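# On the advantage of multi-task optimizers over scalarization when models interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether specialized multi-task optimizers have any inherent advantage over a tuned weighted sum of the losses is an open question for models that can fit all their training data. We answer it affirmatively. First, we determine the implicit bias of Nash-MTL. In linear models it maximizes the product of the task margins at rate $O(1/t)$. In deep homogeneous networks, once it fits the data, it converges in direction to a KKT point of the same problem. We then prove two separations in test error. In a convex two-task problem, Nash-MTL reaches zero error on both tasks, while scalarization has error at least $1/4$ on one of them for every weighting and every stopping time. In a two-layer linear network with task-specific heads, Nash-MTL learns both tasks, while every weighting converges to nearly chance accuracy on one.

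## I. Introduction

Large models are routinely trained on several tasks at once. The default method is *scalarization*, which runs gradient descent on a weighted sum of the task losses. Specialized multi-task optimizers instead recombine the task gradients at every step so that no task dominates. Examples are MGDA [1], PCGrad [2], IMTL [3] and Nash-MTL [4].

The value of these methods is disputed. Kurin et al. [5] matched them with equal weights and standard regularization. Xin et al. [6] asked whether they achieve a better trade-off curve, and found experimentally that tuned weights reproduce both their training and their test performance. Hu et al. [7] posed the existence of an inherent advantage as an open theoretical problem. They proved that scalarization can miss Pareto-optimal *training* losses in *underparameterized* linear networks.

As noted in [7], that obstruction disappears under overparameterization, where the training Pareto front is a single point. Optimizers can then differ only in which of the many fitting models they select. *Can a multi-task optimizer select a model whose test performance no scalarization attains?*

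**Contributions.** We show that Nash-MTL can.

- On separable linear problems, it converges to the unique direction that maximizes the product of the task margins. Each of the $K$ tasks keeps a $1/K$ fraction of its best feasible margin, and this fraction is optimal (Theorem 1).
- For homogeneous networks, including bias-free ReLU networks of any depth, its flow converges in direction to a KKT point of the margin-product problem once the losses are small (Theorem 2).
- On an explicit convex problem, it has zero test error, while scalarization fails for all weights and all stopping times. Weight schedules and weight decay also fail unless they use exponentially large weight ratios (Theorem 3).
- At convergence, a similar separation holds for the architecture of [7], with Gaussian noise and random initialization (Theorem 4).

**Related work.** Existing guarantees for multi-task optimizers mainly concern Pareto stationarity or optimality of the losses [1], [4], [8]. These notions do not distinguish among classifiers whose losses all tend to zero. To our knowledge, the implicit bias of Nash-MTL has not been characterized before.

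For a single loss, gradient descent maximizes the smallest margin in linear models [9], [10], and gradient flow reaches a KKT point in homogeneous networks [11], [12]. Loss weights do not change the margin problem being solved [13]–[15]. Multiplicative logit adjustments do change it, at the price of choosing the relative margins by hand [16], [17]. We show that Nash-MTL chooses such margins by itself.

Our proof of Theorem 3 tracks the accumulated loss derivatives of groups of examples and compares their ratios along the trajectory. This technique is due to Chatterji and Long [18] and, for imbalanced groups, to Behnia, Wang and Thrampoulidis [19]. Section IV gives further comparisons.

## II. Setup and background

Task $k\in[K]$ has a set $I_k$ of $n_k$ binary training labels. For $i\in I_k$, let $q_i(\theta)$ be the label times the corresponding model output. The loss, margin and smoothed margin of task $k$ are
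$$L_k=\sum_{i\in I_k}e^{-q_i},\qquad \gamma_k=\min_{i\in I_k}q_i,\qquad m_k=-\log L_k .$$
Thus $\gamma_k-\log n_k\le m_k\le\gamma_k$. Section III-F treats the logistic loss. The test error $\mathrm{err}_k$ is the probability that $q\le0$ on a fresh example of task $k$.

We write $\bar\theta=\theta/\|\theta\|$ and $\operatorname{avg}=\frac1K\sum_k$. When all margins are nonnegative, we set
$$\Gamma(\theta)=\prod_k\gamma_k(\theta)^{1/K}.$$

### A. The Nash direction

Suppose that some vector has positive inner product with each of $g_1,\dots,g_K$. Their *Nash direction* is
$$v(g_1,\dots,g_K)=\arg\max_{\|v\|\le1}\ \sum_k\log\langle g_k,v\rangle .$$
Nash-MTL [4] moves along $v(-\nabla L_1,\dots,-\nabla L_K)$, up to a constant factor. We study the exact, full-batch rule applied to all parameters. Rescaling a $g_k$ does not change $v$, so we always take $g_k=\nabla m_k$. The following optimality condition is from [4].

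**Lemma 1.** *The Nash direction is a unique unit vector. With the gains $c_k=\langle g_k,v\rangle>0$, it is characterized by $v=\operatorname{avg}g_k/c_k$. Consequently,*
$$\operatorname{avg}\frac{\langle g_k,u\rangle}{c_k}=\langle v,u\rangle\quad\text{for every }u. \tag{1}$$

For $K=2$, the direction $v$ is proportional to $g_1/\|g_1\|+g_2/\|g_2\|$. This is also the direction of IMTL-G [3], so our two-task results cover that method with normalized steps.

## III. Results

### A. Margins of Nash-MTL

**Assumption 1 (Linear model).** We have $q_i(w)=\langle z_i,w\rangle$ with $\|z_i\|\le R$. The pooled margin $\gamma_*=\max_{\|u\|\le1}\min_k\gamma_k(u)$ is positive.

The best feasible margin of task $k$ is
$$\gamma_k^\circ=\max\{\gamma_k(u):\ \|u\|\le1,\ \gamma_j(u)\ge0\text{ for all }j\}\ \ge\ \gamma_* .$$

**Theorem 1 (Linear models).** *Under Assumption 1, $\Gamma$ has a unique maximizer $u_N$ in the unit ball. Run Nash-MTL, $w_{t+1}=w_t+\eta v_t$, from $w_0=0$ with $0<\eta\le\gamma_*/R^2$. Let*
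$$\delta_t=\frac{K\big(\log\max_kn_k+2K\log(R/\gamma_*)\big)}{\gamma_*\,\eta\,t}.$$
*Whenever $\delta_t<1$,*
$$\Gamma(\bar w_t)\ge(1-\delta_t)\,\Gamma(u_N),\qquad \|\bar w_t-u_N\|^2\le2\delta_t,\qquad \gamma_k(\bar w_t)\ge(1-\delta_t)\frac{\gamma_k^\circ}{K}\ \text{ for all }k.$$

Scalarization instead converges to the pooled maximum-margin direction, whatever its weights. Consider two one-point tasks $z_1=\epsilon e_1$ and $z_2=e_2$ with small $\epsilon$. Scalarization gives both tasks a margin of about $\epsilon$. Nash-MTL gives them $\epsilon/\sqrt2$ and $1/\sqrt2$.

No method can improve the factor $1/K$. To see this, take one-point tasks $z_k=\epsilon e_0+s_k$, where $s_k=e_k-\frac1K\sum_{j=1}^Ke_j$. The vector $e_0+K\epsilon s_k$ shows that $\gamma_k^\circ\ge K\epsilon/\sqrt{1+K^2\epsilon^2}$. However, the margins of any unit vector sum to at most $K\epsilon$.

Theorem 1 yields a test error bound for each task that involves neither the sample sizes nor the margins of the other tasks.

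**Corollary 1.** *Let task $k$ have $n_k\ge2$ i.i.d. examples with $\|z\|\le R$. Suppose that one unit vector $u$ satisfies $\langle z,u\rangle\ge\kappa_k>0$ almost surely on task $k$, for every $k$. With probability at least $1-p$, every iterate with $\delta_t\le1/2$ satisfies*
$$\mathrm{err}_k(w_t)\le\frac{C}{n_k}\Big(\frac{K^2R^2\log^2n_k}{\kappa_k^2}+\log\frac Kp\Big)\quad\text{for all }k,$$
*where $C$ is an absolute constant.*

*Proof.* By [20], with probability $1-p$ over $n$ examples, every unit vector with training margin at least $\gamma$ has error at most $\frac Cn(R^2\gamma^{-2}\log^2n+\log\frac1p)$. Apply this to each task with $\gamma=\kappa_k/(2K)$ and failure probability $p/K$. ∎

### B. Proof sketch

Each $g_k$ lies in the convex hull of the examples of task $k$. Therefore the geometric mean of the gains is at least $\Gamma(u_N)$ at every step. In continuous time, $m_k$ grows at rate $c_k$, and concavity of the geometric mean would finish the proof.

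With a constant step size, the usual smoothness bound loses a constant amount in every iteration. The next lemma shows that the total loss over all iterations is bounded.

**Lemma 2.** *In the setting of Theorem 1, let $c_{k,s}$ be the gains at step $s$. For all $k$ and $t$,*
$$m_k(w_t)\ge\eta\sum_{s<t}c_{k,s}-\log n_k-2K\log(R/\gamma_*).$$

The proof charges each step's loss to a decrease in the geometric mean of the gains, which always lies in $[\gamma_*,R]$.

### C. Deep networks

**Assumption 2 (Homogeneous model).** The $q_i$ are locally Lipschitz, positively homogeneous of a common degree $\nu>0$, and definable in an o-minimal structure that contains the exponential function.

This is the setting of [12]. It includes bias-free ReLU networks with a shared trunk and task heads of equal depth. Let $\partial$ denote the Clarke subdifferential. A *Nash flow* is a locally absolutely continuous curve on $[0,\infty)$ such that, for almost every $t$, we have $\dot\theta=v(g_1,\dots,g_K)$ for some $g_k\in\partial m_k(\theta)$.

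**Theorem 2 (Homogeneous models).** *Let Assumption 2 hold, and suppose that a Nash flow has $L_k(\theta(t_0))<1$ for all $k$ at some time $t_0$. Then $\|\theta(t)\|\to\infty$ and every $L_k\to0$. The curve $(\bar\theta(t))_{t\ge t_0}$ has finite length. Its limit $\bar\theta^\infty$ has positive margins and satisfies*
$$\bar\theta^\infty=\frac1\nu\operatorname{avg}\frac{h_k}{\gamma_k(\bar\theta^\infty)},\qquad h_k\in\operatorname{conv}\bigcup\big\{\partial q_i(\bar\theta^\infty):\ i\in I_k,\ q_i(\bar\theta^\infty)=\gamma_k(\bar\theta^\infty)\big\}. \tag{2}$$
*The same holds for $L_k=\sum_{i\in I_k}\omega_ie^{-q_i}$ with any $\omega_i\ge1$.*

Equation (2) is the KKT condition for maximizing $\Gamma$ over the unit ball. For $K=1$, the Nash flow is gradient flow run at unit speed. The weighted form of the theorem therefore covers scalarization too.

### D. The role of the weights and the stopping time

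Different limits do not rule out that scalarization does just as well at some finite time. We now exclude this.

Fix $n$ and let $\epsilon=n^{-2}$. Let $e_1,e_2,e_3,f_1,\dots,f_{n^3}$ be orthonormal. Labels $y$ are uniform signs and inputs are $x=yz$, where $z$ is independent of $y$ and distributed as follows.

| Task | $z$ | Probability |
|---|---|---|
| 1 | $\epsilon e_1+e_3$ | $3/4$ |
| 1 | $\epsilon e_1-e_3$ | $1/4$ |
| 2, type I | $f_J+\epsilon e_2-\epsilon^2e_1$, with $J$ uniform on $[n^3]$ | $1/2$ |
| 2, type II | $e_1-e_2$ | $1/2$ |

Each task has $n$ i.i.d. examples, and the model is linear. A *scalarized descent* is any sequence
$$w_0=0,\qquad w_{t+1}=w_t-\lambda_{1,t}\nabla L_1(w_t)-\lambda_{2,t}\nabla L_2(w_t),\qquad 0<\lambda_{k,t}L_k(w_t)\le\tfrac1{16}.$$
The coefficients include the step size and may depend on the data. The last condition allows both small constant steps and loss-normalized steps. The *drift* of the sequence is $\sup_t(\lambda_{1,t}/\lambda_{2,t})\big/\inf_t(\lambda_{1,t}/\lambda_{2,t})$. Fixed weights have drift $1$, however unequal they are and whatever the step-size schedule.

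**Theorem 3 (Separation at every time).** *There is an absolute constant $C$ such that, for $n\ge C$, the following hold simultaneously with probability at least $1-1/n$.*

*(a) Nash-MTL with $\eta=\epsilon/8$ has $\mathrm{err}_1=\mathrm{err}_2=0$ at every step $t\ge Cn^{12}\log n$.*

*(b) Every scalarized descent with drift at most $e^{n/200}$ has $\max_k\mathrm{err}_k\ge1/4$ at every step.*

*(c) For all $\lambda_1,\lambda_2>0$ with $\lambda_2/\lambda_1\le e^{n/200}$, the minimizer of $\lambda_1L_1+\lambda_2L_2+\frac12\|w\|^2$ has $\max_k\mathrm{err}_k\ge1/4$.*

Some bound on the drift is necessary in (b), because Nash-MTL is itself a time-varying weighting. Some bound on the ratio is necessary in (c) as well. The maximizer of $\sum_k\log m_k$ over a large ball solves a problem of the form in (c), and its direction tends to $u_N$ as the ball grows.

### E. Learning with task-specific heads

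Now consider a two-layer linear network with a shared layer $W\in\mathbb R^{h\times(d+1)}$. Its heads $a_0,\dots,a_d\in\mathbb R^h$ are the rows of a matrix $A$, and output $j$ is $\langle a_j,Wx\rangle$. Coordinates are indexed by $0,\dots,d$. Let $\xi\sim\mathcal N(0,I_d/d)$.

- **Task 1** is a multi-label task with $N$ inputs $x=(0,\xi)$. Head $j\ge1$ predicts $\operatorname{sign}\xi_j$. Here $\mathrm{err}_1$ is the largest error among the $d$ labels.
- **Task 2** has $n$ inputs $x=(y,\xi)$, where $y$ is an independent uniform sign. Head $0$ predicts $y$.

Task 2 is easy, since its label is a coordinate of its input. Let $Q$ denote the standard Gaussian tail function.

**Theorem 4 (Separation with heads).** *There are absolute constants $C,c>0$ with the following property. Let $d\ge Cn^3$, $N\ge d^2$ and $h\ge2(d+1)$. Initialize $W$ and $A$ with i.i.d. centered Gaussian entries of any positive variance. With probability at least $1-e^{-cd}$:*

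*(a) The Nash flow converges in direction, and its limit has $\mathrm{err}_1\le d^{-1/2}$ and $\mathrm{err}_2\le Q(\sqrt d/12)$.*

*(b) For all $\lambda_1,\lambda_2>0$, gradient flow on $\lambda_1L_1+\lambda_2L_2$ converges in direction, and its limit has $\mathrm{err}_2\ge\frac12-C\sqrt{n^3/d}$.*

Task 1 forces the shared layer to amplify all noise coordinates. Under scalarization, head $0$ then uses these features to memorize task 2 almost for free. Under Nash-MTL, equation (2) reserves a fixed share of the parameter norm for that head, and this forces the network to keep the true feature.

### F. Extensions

**Logistic loss.** For $L_k=\sum_{i\in I_k}\log(1+e^{-q_i})$, we have
$$e^{L_k}-1=\sum_{\emptyset\ne S\subseteq I_k}\exp\Big(-\sum_{i\in S}q_i\Big).$$
Replacing $L_k$ by $e^{L_k}-1$ does not change the Nash direction. So logistic Nash-MTL is exactly exponential Nash-MTL on the subset sums. Nonnegative margins are the same for both datasets, and only singletons are active at a positive margin.

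Hence Theorem 1 holds with $R$ replaced by $R\max_kn_k$ and with $\log n_k$ replaced by $n_k\log2$. Theorem 2, with unit weights, holds under the condition $L_k(\theta(t_0))<\log2$.

**Unequal priorities.** Asymmetric bargaining [21] maximizes $\sum_kp_k\log\langle g_k,v\rangle$ for a positive probability vector $p$. The proofs of Theorems 1 and 2 apply with $p$-weighted averages and with $1/\min_kp_k$ in place of $K$. The objective becomes $\prod_k\gamma_k^{p_k}$. Unlike loss weights, these priorities survive in the limit.

## IV. Further comparisons to related works

**Refs. [5]–[7].** The separation in [7] concerns training losses and requires limited capacity. Ours concern test errors of specific training algorithms, and they hold when the model fits all the data. Theorem 3 does not even require non-convexity. It is compatible with the convex result quoted in [6], which is about Pareto-optimal training losses. It is also compatible with the experiments there, in which the optimizers' weights mostly stayed nearly constant. Parts (b) and (c) show that neither early stopping nor weight decay with moderate weights, two remedies examined in [5], can always replace the optimizer.

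**Refs. [10]–[12].** For $K=1$, Theorem 1 has the $O(1/t)$ margin rate of [10], whose proof also uses a decreasing dual objective. Theorem 2 takes its smoothed normalized margin from [11] and its use of Kurdyka–Łojasiewicz inequalities from [12]. Those analyses follow the gradient of one fixed objective. A Nash flow does not, because its task weights depend on the current gradients. Lemma 2 and the identity (3) below handle this dependence.

## V. Conclusion

When models interpolate, Nash-MTL and scalarization solve different margin problems. The difference can produce a constant gap in test error that no fixed weights and no stopping time remove.

These separations show that an advantage exists. They do not show that Nash-MTL is better on every distribution. For deep networks we obtain first-order optimality only, as in the single-task theory. Stochastic gradients and other aggregation rules remain to be studied.

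## Appendix: Proofs

### A. Preliminary lemmas

*Proof of Lemma 1.* A maximizer exists by compactness. Scaling up improves the objective, so every maximizer is a unit vector. The maximizers form a convex set, so there is only one. The Lagrange condition is $\operatorname{avg}g_k/c_k=\mu v$, and its inner product with $v$ gives $\mu=1$. By concavity, this condition is also sufficient. ∎

We use two published facts about nonsmooth functions.

**Fact 1** ([11], [22]). Let $f$ be locally Lipschitz and definable.

(i) Along an absolutely continuous curve, for almost every $t$, we have $\frac d{dt}f(\theta)=\langle g,\dot\theta\rangle$ for all $g\in\partial f(\theta)$.

(ii) If $f$ is positively homogeneous of degree $\nu$, then $\langle g,\theta\rangle=\nu f(\theta)$ for all $g\in\partial f(\theta)$. Also $\partial f(r\theta)=r^{\nu-1}\partial f(\theta)$ for $r>0$.

**Fact 2** ([23]).

(i) The open domain of a locally Lipschitz definable function $f$ can be partitioned into finitely many definable $C^1$ manifolds with the following property. On each manifold, $f$ is $C^1$, and the tangential part of every Clarke subgradient equals the intrinsic gradient.

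(ii) Let $f$ be a positive definable $C^1$ function on a bounded definable $C^1$ manifold. There are $\epsilon_0>0$ and a continuous increasing $\psi:[0,\epsilon_0)\to[0,\infty)$, of class $C^1$ on $(0,\epsilon_0)$, such that $\psi'(f)\|\nabla f\|\ge1$ wherever $f<\epsilon_0$.

**Lemma 3.** *Let $F_1,\dots,F_K$ be locally Lipschitz and definable on a bounded open set. Let $F=\sum_kF_k$ and $H_\infty\in\mathbb R$. There are $\epsilon_0$ and $\psi$ as in Fact 2(ii) such that*
$$\psi'(H_\infty-F(y))\,\Big\|\sum_k\zeta_k\Big\|\ge1$$
*whenever $\zeta_k\in\partial F_k(y)$ and $0<H_\infty-F(y)<\epsilon_0$.*

*Proof.* Refine the partitions of Fact 2(i) to one finite partition of $\{F<H_\infty\}$ into definable $C^1$ manifolds. On each manifold, the tangential part of $\sum_k\zeta_k$ is the intrinsic gradient of $F$. Apply Fact 2(ii) to $H_\infty-F$ on each manifold. Then add the functions $\psi$ and take the smallest $\epsilon_0$. ∎

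**Lemma 4 (Good event).** *In the setting of Theorem 4, the following hold with probability at least $1-e^{-cd}$.*

*(i) The $n\times d$ matrix with rows $y_i\xi_i$, $i\in I_2$, has all $n$ singular values in $[1/2,2]$.*

*(ii) Let $M\in\mathbb R^{d\times d}$ have rows satisfying $\operatorname{sign}(\xi_j)\langle M_j,\xi\rangle\ge\gamma>0$ for every $j$ and every training input of task 1. Then each row has test error at most $d^{-1/2}$, and $\sigma_{\min}(M)\ge\gamma\sqrt d/4$.*

*Proof.* For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [24]. This gives (i). It also gives $\frac1N\sum\xi\xi^\top\preceq\frac4dI$ for task 1, and hence $\|M_j\|\ge\gamma\sqrt d/2$.

By [25], the probability that some homogeneous halfspace in $\mathbb R^d$ is consistent with $m\ge\max(d,8/\rho)$ examples and has error above $\rho$ is at most $2(2em/d)^d2^{-\rho m/2}$. Take $m=d^2$ and $\rho=1/(2\pi\sqrt d)$. For large $d$, a union bound over the $d$ labels gives failure probability at most $e^{-d}$.

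The error of $M_j$ equals its angle to $e_j$ divided by $\pi$. So each angle is at most $1/(2\sqrt d)$. The matrix with rows $M_j/\|M_j\|$ is therefore within $1/2$ of $I$ in Frobenius norm. Hence $\sigma_{\min}(M)\ge\frac12\min_j\|M_j\|$. ∎

### B. Key lemmas

*Proof of Lemma 2.* Each $m_k$ is concave and $R^2$-smooth. Its gradient is a convex combination of the examples of task $k$, so $\langle\nabla m_k,u\rangle\ge\gamma_k(u)$ for every $u$. In particular, the Nash direction always exists. Put $N_t=\prod_kc_{k,t}^{1/K}$. Then $\gamma_*\le N_t\le R$.

Fix $t$ and define $\Phi(w)=\operatorname{avg}m_k(w)/c_{k,t}$. Applying (1) to the pooled maximum-margin direction gives $\operatorname{avg}1/c_{k,t}\le1/\gamma_*$. Thus $\Phi$ is concave and $(1/\eta)$-smooth. By Lemma 1, $\nabla\Phi(w_t)=v_t$.

Let $v^+=\nabla\Phi(w_{t+1})$. Co-coercivity of the gradient gives $\langle v_t-v^+,v_t\rangle\ge\|v_t-v^+\|^2$, which rearranges to
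$$\|v^+\|^2\le\langle v_t,v^+\rangle=:1-\beta_t .$$
By the AM–GM inequality,
$$\frac{N_{t+1}}{N_t}\le\operatorname{avg}\frac{c_{k,t+1}}{c_{k,t}}=\langle v^+,v_{t+1}\rangle\le\|v^+\|\le e^{-\beta_t/2}.$$
Hence $\sum_{s<t}\beta_s\le2\log(R/\gamma_*)$ for every $t$.

Let $c_k^+=\langle\nabla m_k(w_{t+1}),v_t\rangle$. Concavity gives $c_k^+\le c_{k,t}$. Since $\beta_t=\operatorname{avg}(1-c_k^+/c_{k,t})$, it follows that $c_k^+\ge c_{k,t}(1-K\beta_t)$. Using concavity again, together with $\eta c_{k,t}\le\eta R\le1$, we obtain
$$m_k(w_{t+1})-m_k(w_t)\ge\eta c_k^+\ge\eta c_{k,t}-K\beta_t .$$
Sum over the steps, starting from $m_k(0)=-\log n_k$. ∎

For the next lemma, work in the setting of Theorem 2. Write $r=\|\theta\|$ and $b_k=\log\sum_{i\in I_k}\omega_i$, so that $\gamma_k-b_k\le m_k\le\gamma_k$. By Fact 1(i), $\dot m_k=c_k>0$ almost everywhere, so $m_k>0$ for $t\ge t_0$. Define
$$H=\operatorname{avg}\log\frac{m_k}{r^\nu},\qquad \rho_k=\frac{r\,c_k}{\nu m_k},\qquad s_k=\frac{\langle g_k,\theta\rangle}{\nu m_k}-1,\qquad G=\operatorname{avg}\frac{g_k}{m_k}-\frac{\nu\bar\theta}{r}.$$

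**Lemma 5 (Monotonicity).** *For almost every $t\ge t_0$, we have $s_k\ge0$ and*
$$\frac r\nu\dot H=\operatorname{avg}\frac{(\rho_k-1)^2}{\rho_k}+\operatorname{avg}\frac{s_k}{\rho_k}+\|v-\bar\theta\|^2=:E^2. \tag{3}$$
*Moreover, for a constant $C$ that does not depend on $t$,*
$$\frac1C\le\frac{m_k}{r^\nu}\le C,\qquad \dot r\ge\frac1C,\qquad r\|G\|\le CE,\qquad r^{1+\nu/2}\,|\langle G,\bar\theta\rangle|\le CE. \tag{4}$$

*Proof.* Let $\pi_i=\omega_ie^{-q_i}/L_k$ for $i\in I_k$. The Clarke chain rule gives $g_k\in\sum_i\pi_i\,\partial q_i(\theta)$. By Fact 1(ii) and Jensen's inequality,
$$m_ks_k=\sum_i\pi_iq_i-m_k=\sum_i\pi_i\log\frac{\omega_i}{\pi_i}\in[0,b_k].$$
Let $\chi=\langle v,\bar\theta\rangle=\dot r$. Equation (1) with $u=\bar\theta$ gives $\chi=\operatorname{avg}(1+s_k)/\rho_k$. Therefore
$$\frac r\nu\dot H=\operatorname{avg}\rho_k-\chi=\operatorname{avg}\Big(\rho_k+\frac1{\rho_k}-2\Big)+\operatorname{avg}\frac{s_k}{\rho_k}+2(1-\chi),$$
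which is (3).

In the rest of the proof, $C$ may grow from line to line. We have $m_k/r^\nu\le\gamma_k(\bar\theta)\le C$. Since $H$ is nondecreasing, the product of these ratios is bounded below, and so is each of them. In particular, $s_k\le Cr^{-\nu}$.

Fact 1(ii) gives $\|g_k\|\le Cr^{\nu-1}$, so $\rho_k\le C$ and $\chi\ge1/C$. From $\chi\le1$ we get $\rho_k\ge1/K$. Hence $\|g_k\|/c_k=r\|g_k\|/(\nu m_k\rho_k)\le C$. By Lemma 1,
$$\frac r\nu G=\operatorname{avg}\,(\rho_k-1)\frac{g_k}{c_k}+(v-\bar\theta),$$
so $r\|G\|\le CE$. Finally,
$$r^{1+\nu/2}|\langle G,\bar\theta\rangle|=\nu r^{\nu/2}\operatorname{avg}s_k\le C\sqrt{\operatorname{avg}s_k}\le CE.\qquad∎$$

The last key lemma concerns the network of Theorem 4. Let $P=AW$, and let $M$ be its block with rows and columns $1,\dots,d$. A label $y$ for output $j$ at input $x$ contributes $q_i=\langle P,X_i\rangle$, where $X_i=y\,e_jx^\top$. We stack the parameters and define
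$$\theta=\begin{bmatrix}W^\top\\A\end{bmatrix},\qquad S(Z)=\begin{bmatrix}0&Z^\top\\Z&0\end{bmatrix},\qquad\text{so that}\quad\nabla q_i(\theta)=S(X_i)\,\theta .$$
Every $X_i$ lies in the space $\mathcal Z=\{Z:\ Z_{j0}=0\text{ for all }j\ge1\}$.

**Lemma 6 (Two-layer flows).** *Almost surely on the event of Lemma 4, all flows in Theorem 4 converge in direction. Each limit has positive margins and satisfies*
$$W=A^\top Z,\qquad A=ZW^\top,\qquad Z=\sum_i\alpha_iX_i,\quad\alpha_i\ge0. \tag{5}$$
*For the unit-norm limit of the Nash flow, $\sum_{i\in I_k}\alpha_i=1/(4\gamma_k)$, and $\alpha_i>0$ with $i\in I_k$ implies $q_i=\gamma_k$. For scalarization, $\alpha_i>0$ implies $q_i=\min(\gamma_1,\gamma_2)$, and $\|Z\|_{\rm op}\le1$.*

*Proof.* Scalarized gradient flow traces the same curve as the one-task Nash flow with weights $\omega_i=\lambda_k/\min(\lambda_1,\lambda_2)$ for $i\in I_k$. We can therefore treat all flows together.

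*Convergence.* Each flow has the form $\dot\theta=S(Z(t))\theta$ with $Z(t)\in\mathcal Z$. Differentiation shows that $WW^\top-A^\top A$ is constant, as in [26]. Almost surely, $\theta(0)$ has full row rank $2(d+1)$. By Sylvester's law of inertia, the constant matrix then has $d+1$ positive eigenvalues. Since $WW^\top$ dominates it, $\sigma_{\min}(W)$ stays above a positive constant.

Changing $A$ in the direction of the pseudo-inverse $W^+$ changes $P$ in the direction $I$. This increases each $q_i$ at rate $\operatorname{tr}X_i$, which is almost surely positive. Since $\|W^+\|$ is bounded, the Nash direction stays defined, and (1) bounds every gain below by a positive constant.

The Nash direction is continuous in $\theta$ and has unit norm, so the flow exists for all time and every $m_k\to\infty$. Theorem 2 with $\nu=2$ now gives every claim except $\|Z\|_{\rm op}\le1$.

*The multipliers converge.* Use $\tau=\log r$ as time, and write $d\theta/d\tau=S(Z_\tau)\theta$ with $Z_\tau=\sum_i\alpha_i(\tau)X_i$ and $\alpha_i(\tau)\ge0$. The inner product with $\theta$ gives $2\sum_i\alpha_i(\tau)q_i(\bar\theta)=1$. By (4), $Z_\tau$ is bounded.

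We have $d\bar\theta/d\tau=S(Z_\tau)\bar\theta-\bar\theta$, and the curve $\bar\theta$ has finite length. Together with $S(Z)\bar\theta^\infty=\bar\theta^\infty$, this gives
$$\int_j^{j+1}\|S(Z_\tau-Z)\,\bar\theta^\infty\|\,d\tau\to0\quad\text{as }j\to\infty.$$

The map $Y\mapsto S(Y)\bar\theta^\infty$ is injective on $\mathcal Z$. Indeed, suppose that $A^\top Y=0$ and $YW^\top=0$. Column $0$ of the first equation reads $Y_{00}a_0=0$. Since $\gamma_2>0$, we have $a_0\ne0$, so column $0$ of $Y$ vanishes. The second equation gives $PY^\top=0$. By Lemma 4(ii), $M$ is invertible, so $Y=0$.

It follows that $\int_j^{j+1}\|Z_\tau-Z\|\,d\tau\to0$. By Grönwall's inequality, the transition matrices $T_j$ from time $j$ to time $j+1$ converge to $e^{S(Z)}$.

*The norm bound.* We show that a violation would produce a direction that grows faster than the parameters, an idea also used in [27]. Suppose that $\sigma=\|Z\|_{\rm op}>1$. This is the top eigenvalue of the symmetric matrix $S(Z)$. Let $\Pi$ be the projection onto its eigenspace.

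Because of the gap to the next eigenvalue, for all $j$ from some $j_0$ on, $T_j$ preserves the cone $\{u:\|\Pi u\|\ge\|u-\Pi u\|\}$. On this cone it multiplies $\|\Pi u\|$ by at least $e^{(1+\sigma)/2}$.

The linear flow preserves the full row rank of $\theta$. So there is $p\in\mathbb R^h$ such that $\theta p$ is a nonzero top eigenvector at time $j_0$. Then $\|\theta p\|$ grows at least like $e^{j(1+\sigma)/2}$. This contradicts $\|\theta\|=e^j$. ∎

### C. Proof of Theorem 1

Let $\Gamma_*\ge\gamma_*$ be the maximum of $\Gamma$ over the unit ball. The set
$$\mathcal C=\{u:\ \gamma_k(u)\ge0\text{ for all }k,\ \Gamma(u)\ge\Gamma_*\}$$
is closed and convex. By homogeneity, its points have norm at least $1$. The maximizer $u_N$ is therefore its unique point of minimum norm, and $\langle u,u_N\rangle\ge1$ on $\mathcal C$. Rescaling gives
$$\langle u,u_N\rangle\ge\Gamma(u)/\Gamma_*\quad\text{whenever all }\gamma_k(u)>0. \tag{6}$$

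Let $\bar c_k=\frac1t\sum_{s<t}c_{k,s}$. Apply (1) to a vector attaining $\gamma_k^\circ$. Every term of the average is nonnegative, so $c_{k,s}\ge\gamma_k^\circ/K$. Hence $\bar c_k\ge\gamma_k^\circ/K\ge\gamma_*/K$.

By the definition of the Nash direction,
$$\prod_kc_{k,s}^{1/K}\ge\prod_k\langle\nabla m_k(w_s),u_N\rangle^{1/K}\ge\Gamma_* .$$
Concavity of the geometric mean then gives $\prod_k\bar c_k^{1/K}\ge\Gamma_*$.

Lemma 2 and $\bar c_k\ge\gamma_*/K$ imply $\gamma_k(w_t)\ge m_k(w_t)\ge\eta t\,\bar c_k(1-\delta_t)$. Since $\|w_t\|\le\eta t$, we get $\gamma_k(\bar w_t)\ge(1-\delta_t)\bar c_k$. This proves both margin bounds. Finally, (6) gives $\langle\bar w_t,u_N\rangle\ge1-\delta_t$, which is the distance bound. ∎

### D. Proof of Theorem 2

By (4), $r\to\infty$ and $m_k\to\infty$, so $L_k\to0$. By (3) and (4), $H$ increases to a finite limit $H_\infty$.

*Finite length.* If $H$ reaches $H_\infty$ in finite time, then $v=\bar\theta$ almost everywhere afterwards, and $\bar\theta$ is constant. So assume $H<H_\infty$ at all times.

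The map $\theta\mapsto y=(1+r^{-\nu/2})\bar\theta$ is a definable diffeomorphism from $\{r>1,\ m_k>0\text{ for all }k\}$ onto a bounded open set. Its inverse stretches tangential directions by at most $r$, and the radial direction by $\frac2\nu r^{1+\nu/2}$.

The vector $G$ is a sum of Clarke subgradients of the functions $F_k=\frac1K\log(m_k/r^\nu)$. By the last two bounds in (4), the corresponding sum in the $y$ coordinates has norm at most $CE$. Lemma 3 therefore gives $\psi'(H_\infty-H)\ge1/(CE)$ for almost every large $t$. With (3),
$$-\frac d{dt}\psi(H_\infty-H)\ge\frac{\nu E}{Cr}\ge\frac{\nu\|v-\bar\theta\|}{Cr}\ge\frac\nu C\Big\|\frac{d\bar\theta}{dt}\Big\|.$$
The last step uses $d\bar\theta/dt=(v-\langle v,\bar\theta\rangle\bar\theta)/r$. Since $\psi\ge0$, integration shows that $\bar\theta$ has finite length. Its limit satisfies $\gamma_k(\bar\theta^\infty)=\lim m_k/r^\nu>0$.

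*The KKT condition.* Equation (3) gives $\int E^2/r\,dt<\infty$. The flow has unit speed, so $\int dt/r=\infty$. Hence there are times $t_j\to\infty$ at which Lemma 5 holds and $E\to0$. Along these times $rG\to0$, that is,
$$\frac1\nu\operatorname{avg}\frac{g_k/r^{\nu-1}}{m_k/r^\nu}-\bar\theta\to0 .$$

Here $g_k/r^{\nu-1}\in\sum_i\pi_i\,\partial q_i(\bar\theta)$. Also $\pi_i\le\omega_i\exp\big(-r^\nu(q_i(\bar\theta)-\gamma_k(\bar\theta))\big)$, which tends to zero unless $q_i(\bar\theta^\infty)=\gamma_k(\bar\theta^\infty)$. Clarke subdifferentials are locally bounded and have closed graphs. Passing to a subsequence gives (2). ∎

### E. Proof of Theorem 3

Let $\pi$ be the fraction of task-1 examples equal to $\epsilon e_1+e_3$. Let $n'$ be the number of type I examples. For large $n$, Hoeffding's inequality and a union bound over collisions show that, with probability at least $1-1/n$,
$$\tfrac23\le\pi\le\tfrac56,\qquad \tfrac n3\le n'\le\tfrac{2n}3,\qquad\text{and the sampled indices }J\text{ are distinct.}$$
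We work on this event.

**Part (a).** Let $h_1=\epsilon e_1$, and let $h_2$ be the mean of the type I examples. Each $h_k$ lies in the convex hull of the examples of task $k$. Put $\beta=1/\|h_2\|\in[\sqrt n/2,\sqrt n]$ and $u=e_1+\beta h_2$. Then $\bar u=v(h_1,h_2)$. The signed outputs of $u$ are as follows.

- Task 1: $\epsilon(1-\beta\epsilon^2)\ge\epsilon/2$.
- Sampled type I points: $1/\beta-\epsilon^2\in[\epsilon,2/\sqrt n]$.
- Unseen type I points: at least $\epsilon^2(\beta-1)\ge\epsilon^2$.
- Type II: $1-\beta\epsilon^2-\beta\epsilon\ge1/2$.

Thus $\gamma_k(\bar u)=\langle h_k,\bar u\rangle$ for both tasks, whereas $\gamma_k(w)\le\langle h_k,w\rangle$ for every $w$. By the definition of the Nash direction, $\bar u=u_N$.

Since $\|u\|\le2$, we have $\gamma_*\ge\epsilon/4$, and every possible test point has margin at least $\epsilon^2/2$ under $u_N$. With $R=\sqrt2$, the step $\eta=\epsilon/8$ is admissible. Theorem 1 gives $\delta_t=O(\log n/(\epsilon^2t))$. Both errors vanish once $\|\bar w_t-u_N\|\le\epsilon^2/4$, which holds for $t\ge C\epsilon^{-6}\log n$.

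**Part (b).** Step $t$ adds $\lambda_{k,t}e^{-q_i}z_i$ to $w$ for each $i\in I_k$. Let $A_t$, $B_t$ and $D_t$ be the total coefficients accumulated before step $t$ by task 1, type I and type II, respectively. Their increments $\Delta A_t,\Delta B_t,\Delta D_t$ lie in $(0,1/16]$.

Write $w^{(j)}=\langle w,e_j\rangle$. By symmetry, all type I examples have the same coefficient. Therefore
$$w^{(1)}=\epsilon A+D-\epsilon^2B,\qquad w^{(2)}=\epsilon B-D,$$
$$q_{\rm I}=\frac B{n'}+\epsilon w^{(2)}-\epsilon^2w^{(1)},\qquad q_{\rm II}=w^{(1)}-w^{(2)}.$$
These formulas give
$$\frac{\Delta D}{\Delta B}=\frac{n-n'}{n'}\,e^{q_{\rm I}-q_{\rm II}}\ge\frac12\exp\Big(\frac Bn-2\epsilon A-3D\Big). \tag{7}$$

The third coordinate evolves according to
$$\Delta w^{(3)}=\Delta A\cdot\frac{\pi-(1-\pi)e^{2w^{(3)}}}{\pi+(1-\pi)e^{2w^{(3)}}}. \tag{8}$$
The fraction lies in $[-1,1]$. It is at least $1/5$ when $w^{(3)}\le1/8$, and it is negative when $w^{(3)}>\frac12\log5$. Induction gives
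$$\min(A_t/5,\,1/16)\le w_t^{(3)}\le1. \tag{9}$$

Suppose that both errors are below $1/4$ at some step $T$. We show that the drift must be exponentially large.

*Step 1: consequences of low error.* Both task-1 points and the unseen type I points must be classified correctly. This means
$$\epsilon w_T^{(1)}>w_T^{(3)},\qquad B_T>w_T^{(1)}+D_T/\epsilon. \tag{10}$$
The second inequality implies
$$\epsilon A_T+D_T/\epsilon<2B_T. \tag{11}$$
The coefficients are nondecreasing, so $|w_t^{(1)}|\le2B_T$ and $|w_t^{(2)}|\le2\epsilon B_T$ for all $t\le T$. We have $\Delta A_t=\lambda_{1,t}L_1(w_t)$ and $\Delta B_t=\lambda_{2,t}n'e^{-q_{\rm I}}$. Using (9), we obtain for $t\le T$
$$\Big|\log\frac{\Delta A_t}{\Delta B_t}-\log\frac{n\lambda_{1,t}}{n'\lambda_{2,t}}-\frac{B_t}{n'}\Big|\le4\epsilon B_T+1. \tag{12}$$

*Step 2: task 1 must receive weight early.* Let $s\le\infty$ be the first index with $\epsilon A_s>1$. We claim that $D_t\ge B_t/(3n)$ for all $t\le s$. This holds at $t=0$. Assume that it holds at some $t<s$.

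- If $3D_t\le B_t/n+1$, then (7) gives $\Delta D_t/\Delta B_t\ge e^{-3}/2\ge1/(3n)$.
- Otherwise, $D_t>(B_t+n)/(3n)\ge B_{t+1}/(3n)$.

In both cases the claim holds at $t+1$. Combining it with (11) gives
$$B_{\min(s,T)}\le3nD_T\le6n\epsilon B_T\le B_T/4 .$$
Hence $s<T$ and $B_s\le B_T/4$. Since $A_s>1/\epsilon$, some step $t_1<s$ satisfies
$$B_{t_1}\le B_T/4,\qquad \Delta A_{t_1}/\Delta B_{t_1}\ge1/(\epsilon B_T).$$
Also $A_T>1/\epsilon$, so (9) and (10) give $B_T>w_T^{(1)}>1/(16\epsilon)=n^2/16$.

*Step 3: task 1 cannot receive much weight late.* The steps $t<T$ with $B_t\ge B_T/2$ add at least $B_T/2-1/16\ge B_T/4$ to $B$. By (11), they add at most $2B_T/\epsilon$ to $A$. So one of them, $t_2$, satisfies $\Delta A_{t_2}/\Delta B_{t_2}\le8/\epsilon$.

Now compare (12) at $t_1$ and $t_2$, using $B_{t_2}-B_{t_1}\ge B_T/4$. For large $n$,
$$\log(\text{drift})\ \ge\ \frac{B_T}{4n}-8\epsilon B_T-2-\log(8B_T)\ \ge\ \frac{B_T}{8n}-2-\log(8B_T).$$
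Since $B_T>n^2/16$, the right side is at least $n/128-2-\log(n^2/2)$. This exceeds $n/200$ for large $n$.

**Part (c).** The minimizer satisfies $w=\sum_k\sum_{i\in I_k}\lambda_ke^{-q_i}z_i$. It is unique, so it treats the type I examples symmetrically. Define $A,B,D$ as the total coefficients in this sum. Then (7) and (8) hold with each increment replaced by the quantity itself, and (8) again implies (9).

Suppose that both errors are below $1/4$. Then (10), (11) and (12) hold in the same form. By (11), $3D<6\epsilon B\le B/n$. If $\epsilon A\le1$, then (7) gives $D/B\ge e^{-2}/2$, which contradicts (11). So $\epsilon A>1$, and $B>n^2/16$ as before. Since $A/B<2/\epsilon$, inequality (12) gives, for large $n$,
$$\log\frac{\lambda_2}{\lambda_1}\ge\frac Bn-4\epsilon B-1-\log\frac2\epsilon\ge\frac n{32}-1-\log(2n^2)>\frac n{200}.\qquad∎$$

### F. Proof of Theorem 4

Work on the event of Lemma 4, and consider a limit given by Lemma 6. Put
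$$\alpha=\sum_{i\in I_2}\alpha_i,\qquad \zeta=\sum_{i\in I_2}\alpha_iy_i\xi_i .$$
Row $0$ of $Z$ is $(\alpha,\zeta)$, and column $0$ is $\alpha e_0$. From (5) we obtain
$$We_0=\alpha a_0,\qquad W(0,\zeta)=(1-\alpha^2)a_0,\qquad \|a_0\|^2=\sum_{i\in I_2}\alpha_iq_i,\qquad WW^\top=A^\top A. \tag{13}$$
Write row $0$ of $P$ as $(P_{00},p)$. Then
$$P_{00}=\alpha\|a_0\|^2,\qquad \mathrm{err}_2=Q\big(P_{00}\sqrt d/\|p\|\big). \tag{14}$$

**Part (a).** Lemma 4(ii) gives the bound on $\mathrm{err}_1$. At the unit-norm limit, $\alpha=1/(4\gamma_2)$, so (13) gives $\|a_0\|^2=1/4$. Row $0$ of $P$ therefore has norm at most $1/2$.

By Lemma 4(i), the training inputs of task 2 have norm at most $3$, so $\gamma_2\le3/2$. Hence $P_{00}=1/(16\gamma_2)\ge1/24$. With $\|p\|\le1/2$, equation (14) gives $\mathrm{err}_2\le Q(\sqrt d/12)$.

**Part (b).** Rescale the limit so that its smallest margin is $1$. This preserves (5) and the test errors. Now $\|a_0\|^2=\alpha$, and Lemma 6 gives $0<\alpha=Z_{00}\le1$. By Lemma 4,
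$$\|\zeta\|\ge\frac\alpha{2\sqrt n},\qquad \sigma:=\sigma_{\min}(M)\ge\frac{\sqrt d}4\ge2 .$$

Choose $b\in\mathbb R^d$ with $M^\top b=\zeta/\|\zeta\|$, so that $\|b\|\le1/\sigma$. Let $u=A^\top(0,b)$. By (13),
$$W^\top u=\big(\alpha\langle u,a_0\rangle,\ \zeta/\|\zeta\|\big),$$
which has norm at most $1+\|u\|$. The last identity in (13) gives $\|Au\|=\|W^\top u\|$. Therefore
$$\|u\|^2=\langle(0,b),Au\rangle\le\frac{1+\|u\|}\sigma .$$
Since $\sigma\ge2$, this forces $\|u\|\le1$, and hence $\|u\|^2\le2/\sigma$. Using (13) once more,
$$\frac\alpha{2\sqrt n}\le\|\zeta\|=\langle u,W(0,\zeta)\rangle=(1-\alpha^2)\langle u,a_0\rangle\le\sqrt{\frac{2\alpha}\sigma}.$$
Thus $\alpha\le8n/\sigma\le32n/\sqrt d$, and $P_{00}=\alpha^2\le1024\,n^2/d\le1/2$.

Every training point of task 2 has margin at least $1$, so $\langle p,y_i\xi_i\rangle\ge1/2$ for all $i\in I_2$. Lemma 4(i) then gives $\|p\|\ge\sqrt n/4$. By (14),
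$$\mathrm{err}_2\ge Q\Big(4096\sqrt{n^3/d}\Big)\ge\frac12-C\sqrt{n^3/d}.\qquad∎$$
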